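# TANGENT CONE CHAIN RULES WITHOUT INTERIOR CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward proved chain rules for the contingent and adjacent cones to the graph of a composition of set-valued mappings, assuming that one of the two graphs has interior tangent directions. We prove the same rules in arbitrary normed spaces under hypotheses indexed by a coefficient field and a closed subspace of finite codimension in the middle space. Codimension zero already contains Ward's theorem. For closed graphs and finite-dimensional outer spaces, the cones underlying the two contingent rules cannot be enlarged. When the middle space is finite-dimensional, the rules follow from transversality of convex kernels (with the Michel–Penot cone in the contingent case) and a local connectivity condition of sharp order. An example satisfies the new hypotheses although metric subregularity fails in every tangent direction.

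**Keywords.** Adjacent cone; Alexander duality; Chain rule; Contingent cone; Convex kernel; Transversality.

**2020 Mathematics Subject Classification.** 49J53, 49J52, 55M05.

## 1. INTRODUCTION

Throughout, $X,Y,Z$ are real normed spaces and $B(p,\varepsilon)$ denotes an open ball. For a set $S$ with base point $\bar p\in S$, put $S_t:=(S-\bar p)/t$. Base points are omitted from the notation for cones.

**Definition 1.1.** A statement about $t>0$ holds *for $A$-many $t$* if it holds for all sufficiently small $t$. It holds *for $T$-many $t$* if it holds along some sequence $t_j\to0^+$. For $R\in\{A,T\}$, define

$$
\begin{aligned}
R(S)&:=\{p\mid \forall\varepsilon>0,\ S_t\cap B(p,\varepsilon)\ne\emptyset\text{ for $R$-many }t\},\\
IR(S)&:=\{p\mid \exists\varepsilon>0,\ B(p,\varepsilon)\subset S_t\text{ for $R$-many }t\},\\
R^\infty(S)&:=\{v\mid v+R(S)\subset R(S)\}.
\end{aligned}
$$

Thus $T$ and $A$ are the contingent and adjacent cones, $IT$ and $IA$ are their interior cones, and $T^\infty$ and $A^\infty$ are their convex kernels [1, 14, 18]. Neuhaus and Ward [14] and Ward [18] also use interior kernels $IR^\infty$. All we need about these is the inclusion

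$$R(S)+IR^\infty(S)\subset IR(S)\tag{1.1}$$

of [18, Proposition 2.2].

Let $H:X\rightrightarrows Y$ and $G:Y\rightrightarrows Z$, with $y\in H(x)$ and $z\in G(y)$. We write $R(H)$, $R(G)$ and $R(G\circ H)$ for the cones to the graphs at $(x,y)$, $(y,z)$ and $(x,z)$, and we treat these cones as relations. A triple $(Q,R,P)$ is *admissible* if it is $(A,T,T)$, $(T,A,T)$ or $(A,A,A)$. The main result of [18] is the following.

**Theorem 1.2.** ([18], Theorem 2.4) *Let $(Q,R,P)$ be admissible. If $IQ^\infty(G)\circ R^\infty(H)\neq\emptyset$ or $Q^\infty(G)\circ IR^\infty(H)\ne\emptyset$, then*

$$Q(G)\circ R(H)\subset P(G\circ H).\tag{1.2}$$

These hypotheses force one of the two contingent cones to have interior points. There are two established ways around this restriction.

The first is metric subregularity, used by Durea and Strugariu [7], Benko [2] and Benko and Mehlitz [3]; see also [4]. In the present setting it asks for a constant $\kappa$ such that

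$$\operatorname{dist}\big((x',y_1,y_2,z'),\Omega\big)\le\kappa\|y_1-y_2\|\tag{1.3}$$

for $(x',y_1,y_2,z')\in\operatorname{gph}H\times\operatorname{gph}G$ near the base point, or near it in a given direction. Here $\Omega$ is the subset of this product on which $y_1=y_2$.

The second is Boltyanskii's method of tents [5], which uses Brouwer's theorem to intersect sets that are continuously parametrized by convex cones. Related results are due to Halkin [9] and Sussmann [17]. Bressan [6] showed that a tent for one set cannot in general be paired with the Clarke cone of the other.

In this paper we show that Theorem 1.2 is the codimension zero case of a family of chain rules. Given a closed subspace $M\subset Y$ of finite codimension, we ask that one graph should *span* small boxes along $M$ and that the other should *cross* them. When $M=Y$, spanning a box means containing it and crossing it means meeting it. In general the two notions are Alexander duals.

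The main result, Theorem 2.9, is proved in §2. In §3 we take $\dim Y<\infty$ and derive (1.2) from transversality of kernels and local connectivity. For instance, if both graphs are local Lipschitz retracts, the rule for adjacent cones needs only

$$\operatorname{dom}A^\infty(G)-\operatorname{ran}A^\infty(H)=Y.$$

Epiderivatives are treated in §4. In §5 we prove two converses. We also give an example to which none of Theorem 1.2, (1.3) and the method of tents applies.

## 2. TANGENT CONE CHAIN RULES

Fix a field $\mathbb F$, and let $\check H^*$ denote Čech cohomology with coefficients in $\mathbb F$. On compact pairs we use its homotopy invariance, exact sequences, continuity and strong excision [8, Chapters IX–X]. On compact polyhedral pairs it agrees with singular cohomology, so cup products and the Künneth formula are available [10, Chapter 3]. The following notion goes back to Alexandroff.

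**Definition 2.1.** Let $B$ be a closed ball about the origin of an $i$-dimensional normed space $E$, with $\partial B=\emptyset$ if $i=0$. A continuous map $f:C\to B$ on a compact space is *essential* if

$$f^*:\check H^i(B,\partial B)\to\check H^i(C,f^{-1}(\partial B))$$

is nonzero.

For $i=0$, this means that $C\neq\emptyset$.

**Lemma 2.2.**

*(a) If $g:C'\to C$ is a continuous map of compact spaces and $f\circ g$ is essential, then $f$ is essential.*

*(b) The identity of $B$ is essential, and every essential map is onto.*

*(c) If $\psi:2B\to E$ is continuous and $\psi(v)-v\in B$ for all $v$, then $\psi:\psi^{-1}(B)\to B$ is essential.*

*Proof.* Part (a) and the first assertion of (b) are immediate. A map that is not onto misses an interior point, and radial projection from that point deforms it into $\partial B$. This proves (b).

For (c), let $O:=3B\setminus\operatorname{int}B$. The map $\psi:(2B,\partial(2B))\to(3B,O)$ is linearly homotopic to the inclusion, so it is nonzero on $\check H^i$. It factors through $(2B,\psi^{-1}O)$. By strong excision, restriction from this pair to $(\psi^{-1}B,\psi^{-1}\partial B)$ is an isomorphism, and (c) follows. □

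Now fix a decomposition $Y=M\oplus N$ with $M$ closed and $\dim N<\infty$. The projections $\pi_M,\pi_N$ are continuous. Let $U_a\subset M$ and $V_b\subset N$ be the closed balls of radii $a,b>0$ about the origin, and call $W_{a,b}:=U_a+V_b$ a *box*. When the radii are fixed we write $W=U+V$.

A compact set $C\subset W$ is *$N$-essential* if $\pi_N:C\to V$ is essential. When $\dim M<\infty$, we define *$M$-essential* sets in the same way.

The next lemma is a form of Alexander duality. Half of its proof is the Lusternik–Schnirelmann cup product argument, which Karasev [11] applies to Hex-type theorems.

**Lemma 2.3.** *Let $\dim Y<\infty$. A compact set $C\subset W$ is $M$-essential if and only if $W\setminus C$ contains no $N$-essential set.*

*Proof.* If $M$ or $N$ is $\{0\}$, use Lemma 2.2(b). Otherwise, after radial homeomorphisms of $M$ and $N$, we may assume that $U$ and $V$ are cubes. Put $\partial_1:=\partial U+V$ and $\partial_2:=U+\partial V$. Let

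$$\alpha\in\check H^{\dim M}(W,\partial_1),\qquad \beta\in\check H^{\dim N}(W,\partial_2)$$

be the pullbacks of generators under $\pi_M$ and $\pi_N$. Then $\alpha\smile\beta$ generates $\check H^{\dim Y}(W,\partial W)$.

Suppose that $C$ is not $M$-essential. By continuity, $\alpha$ vanishes on $(J,J\cap\partial_1)$ for some compact polyhedral neighborhood $J$ of $C$ in $W$. The polyhedron $J':=\operatorname{cl}(W\setminus J)$ misses $C$. If $\beta$ vanished on $(J',J'\cap\partial_2)$, then $\alpha$ and $\beta$ would come from classes on $(W,J\cup\partial_1)$ and $(W,J'\cup\partial_2)$. Their product would come from $(W,W)$ and so be zero. Hence $J'$ is $N$-essential.

Conversely, suppose that $C$ is $M$-essential and $C'\subset W\setminus C$ is $N$-essential. By Lemma 2.2(a), we may enlarge them to disjoint compact polyhedra. Define $\Phi,\Psi:C\times C'\to W$ by

$$\Phi(c,c'):=\pi_Mc+\pi_Nc',\qquad \Psi(c,c'):=\pi_Mc'+\pi_Nc.$$

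The class $\Phi^*(\alpha\smile\beta)$ is the cross product of the restrictions of $\alpha$ and $\beta$. It is nonzero by the Künneth formula, since $\mathbb F$ is a field. Thus

$$\Phi:(C\times C',\Phi^{-1}\partial W)\to(Y,Y\setminus\{0\})$$

is nonzero in singular cohomology.

On the other hand, $\Phi-\Psi$ never vanishes, because $C\cap C'=\emptyset$. For $0\le\theta<1$ the map $\theta\Psi$ has values in $\operatorname{int}W$, so $\Phi-\theta\Psi$ does not vanish on $\Phi^{-1}\partial W$. Therefore $\Phi$ is homotopic, as a map of pairs, to a map into $Y\setminus\{0\}$. This is a contradiction. □

We return to an arbitrary normed space $Y$.

**Definition 2.4.** Let $D\subset Y$.

(a) $D$ *spans* $W$ if it contains a closed set $C\subset W$ such that

$$\pi_M:C\cap(E+N)\to U\cap E\ \text{ is essential for every finite-dimensional subspace }E\subset M.\tag{2.1}$$

(b) $D$ *crosses* $W$ if it contains a closed set $C\subset W$ such that every open set containing $C$ contains an $N$-essential set.

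Both properties pass to supersets. An $N$-essential set crosses $W$, and $W$ both spans and crosses itself.

**Lemma 2.5.**

*(a) A closed set $C\subset W$ satisfies (2.1) if and only if $W\setminus C$ contains no $N$-essential set. In particular, if $\dim Y<\infty$, every $M$-essential set spans $W$.*

*(b) Every set that spans $W$ meets every set that crosses $W$.*

*(c) Let $D$ be closed. If $D$ does not span $W$, then $Y\setminus D$ crosses $W$. If $D$ does not cross $W$, then $Y\setminus D$ spans $W$.*

*Proof.* (a) If (2.1) fails for $E$, then Lemma 2.3 in $E+N$ gives an $N$-essential subset of $W\setminus C$.

Conversely, let $C'\subset W\setminus C$ be $N$-essential, and choose $\eta$ with $0<\eta<\operatorname{dist}(C,C')$. A Schauder projection onto the convex hull of a finite net in $\pi_MC'$ gives a finite-dimensional $E\subset M$ and a continuous $\sigma:\pi_MC'\to U\cap E$ that moves points by less than $\eta$. The set

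$$\{\sigma(\pi_Mc)+\pi_Nc\mid c\in C'\}\subset W\cap(E+N)$$

misses $C$ and is $N$-essential by Lemma 2.2(a). By Lemma 2.3, (2.1) fails for $E$. The last assertion also follows from Lemma 2.3.

(b) Let $C_1,C_2$ be closed sets as in Definition 2.4(a) and (b), respectively. If they were disjoint, the open set $Y\setminus C_1$ would contain an $N$-essential set, contrary to (a).

(c) For the first assertion, apply (a) to $D\cap W$. For the second, choose an open set $O\supset D\cap W$ containing no $N$-essential set. By (a), $W\setminus O$ satisfies (2.1). □

Let $S\subset X\times Y$ and $p=(d,s)$. The *traces* of $S$ at $p$ are the sets

$$\Sigma_t^\varepsilon(S,p):=\{\xi\in Y\mid (d',s+\xi)\in S_t\text{ for some $d'$ with }\|d'-d\|\le\varepsilon\}.$$

For $S\subset Y\times Z$ and $p=(s,r)$, we use the same definition with the two factors exchanged.

**Definition 2.6.** Let $R\in\{A,T\}$.

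(a) $p\in R_\parallel(S)$ if for every $\varepsilon>0$ there is $\rho>0$ such that, for all $a,b\in(0,\rho)$, the trace $\Sigma_t^\varepsilon(S,p)$ spans $W_{a,b}$ for $R$-many $t$.

(b) $p\in R_\pitchfork(S)$ if for all $\varepsilon,\rho>0$ there are $a,b\in(0,\rho)$ such that $\Sigma_t^\varepsilon(S,p)$ crosses $W_{a,b}$ for $R$-many $t$.

(c) For $\bullet\in\{\parallel,\pitchfork\}$, put $R_\bullet^\infty(S):=\{v\mid v+R(S)\subset R_\bullet(S)\}$.

The dependence on $M$, $N$ and $\mathbb F$ is left implicit.

**Proposition 2.7.**

*(a) $R_\bullet(S)$ is a cone contained in $R(S)$, and $R_\bullet^\infty(S)$ is a convex cone. Either may be empty.*

*(b) If $M=Y$, then $R^\infty_\pitchfork(S)=R^\infty(S)$ and $IR^\infty(S)\subset R_\parallel^\infty(S)$.*

*Proof.* (a) The cone properties follow from

$$\Sigma_t^{\lambda\varepsilon}(S,\lambda p)=\lambda\Sigma_{\lambda t}^\varepsilon(S,p)\qquad(\lambda>0).$$

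A set that spans or crosses a box meets it, by Lemma 2.5(b), so $R_\bullet\subset R$. If $v,v'\in R_\bullet^\infty$ and $p\in R$, then $p+v\in R$, and hence $p+v+v'\in R_\bullet$.

(b) When $M=Y$, a set crosses a box exactly when it meets it, and spans it exactly when it contains it. Thus $R_\pitchfork=R$ and $IR\subset R_\parallel$. Now use (1.1). □

**Proposition 2.8.** *If $(Q,R,P)$ is admissible, then*

$$Q_\parallel(G)\circ R_\pitchfork(H)\subset P(G\circ H)\quad\text{and}\quad Q_\pitchfork(G)\circ R_\parallel(H)\subset P(G\circ H).$$

*Proof.* Let $(d,s)\in R_\pitchfork(H)$, $(s,r)\in Q_\parallel(G)$ and $\varepsilon>0$. Choose $\rho$ from Definition 2.6(a) for $G$, and then $a,b<\rho$ from Definition 2.6(b) for $H$. Since the triple is admissible, there are $P$-many $t$ for which the trace of $G$ spans $W_{a,b}$ and the trace of $H$ crosses it.

For such $t$, the traces have a common point $\xi$ by Lemma 2.5(b). Hence

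$$y+t(s+\xi)\in H(x+td'),\qquad z+tr'\in G(y+t(s+\xi))$$

for some $d',r'$ within $\varepsilon$ of $d,r$. It follows that $(d,r)\in P(G\circ H)$. The second inclusion is obtained by exchanging the roles of the graphs. □

The passage from cones to kernels is made as in [18].

**Theorem 2.9.** *Let $X,Y,Z$ be real normed spaces, and let $(Q,R,P)$ be admissible. Suppose that for some field $\mathbb F$ and some decomposition $Y=M\oplus N$, with $M$ closed and $\dim N<\infty$, we have*

$$Q_\parallel^\infty(G)\circ R_\pitchfork^\infty(H)\ne\emptyset\quad\text{or}\quad Q_\pitchfork^\infty(G)\circ R_\parallel^\infty(H)\neq\emptyset.\tag{2.2}$$

*Then $Q(G)\circ R(H)\subset P(G\circ H)$.*

*Proof.* Assume the first alternative, and choose $(v,u)\in R^\infty_\pitchfork(H)$ and $(u,w)\in Q_\parallel^\infty(G)$. Let $(d,s)\in R(H)$ and $(s,r)\in Q(G)$. For every $\theta>0$,

$$(d+\theta v,s+\theta u)\in R_\pitchfork(H),\qquad (s+\theta u,r+\theta w)\in Q_\parallel(G).$$

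Proposition 2.8 gives $(d+\theta v,r+\theta w)\in P(G\circ H)$. This cone is closed, so it contains $(d,r)$. The second alternative is handled in the same way. □

**Remark 2.10.** (a) By Proposition 2.7(b), the choice $M=Y$ gives all six cases of Theorem 1.2. For this choice, $A_\parallel(G)$ is the graph of Penot's lower derivative [15].

(b) A set containing the graph of a continuous map $U\to V$ spans $W$. In particular, if $\operatorname{dom}G\subset y+M$, then $Q_\parallel^\infty(G)$ contains the interior kernel of $\operatorname{gph}G$ computed in $(y+M)\times Z$. Relative interior directions are therefore allowed, even when $M$ is infinite-dimensional.

## 3. CHAIN RULES UNDER TRANSVERSALITY OF CONVEX KERNELS

In this section we give conditions for (2.2) that do not mention cohomology.

**Definition 3.1.** Let $k\geq0$ be an integer. The set $S$ is *$k$-fillable* at its base point if, for every $p\in T(S)$ and $\varepsilon>0$, there is $\delta>0$ with the following property. Whenever $0<t<\delta$ and $\Delta$ is a simplex with $1\le\dim\Delta\le k$, every continuous map $\partial\Delta\to S_t\cap B(p,\delta)$ extends to a continuous map $\Delta\to S_t\cap B(p,\varepsilon)$.

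Every set is $0$-fillable. The definition is an asymptotic version of equi-local connectedness, and Lemma 3.3 below uses the classical induction over skeleta associated with that notion (see [12]).

**Proposition 3.2.** *The set $S$ is $k$-fillable for every $k$ in each of the following cases.*

*(a) $S$ is convex.*

*(b) $S$ is a local Lipschitz retract: some Lipschitz map from a neighborhood $O$ of the base point into $S$ fixes $S\cap O$.*

*(c) $S=\operatorname{gph}h$, where $h$ is continuous near $x$ and Hadamard directionally differentiable at $x$ in all directions.*

*Proof.* In (a), extend the map by coning. In (b), cone inside $B(p,\delta)$ and apply the rescaled retraction. If $c$ is its Lipschitz constant, the result lies within $(2c+1)\delta$ of $p$. In (c), cone the $X$-component and lift it by $d'\mapsto(h(x+td')-h(x))/t$. This quotient tends to $h'(x;d)$ as $(t,d')\to(0^+,d)$. □

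Case (b) includes graphs and epigraphs of locally Lipschitz functions. By Minty's parametrization, it also includes graphs of maximal monotone operators on Hilbert spaces.

**Lemma 3.3.** *Let $S$ be $k$-fillable and $t_j\to0^+$. Let $\Delta$ be a simplex of dimension at most $k$, and let $\varphi:\Delta\to\liminf_jS_{t_j}$ be continuous. For every $\eta>0$ and all large $j$, there is a continuous $\varphi_j:\Delta\to S_{t_j}$ with $\|\varphi_j-\varphi\|_\infty<\eta$.*

*Proof.* By compactness, we can choose $\delta=\delta(\varepsilon)\le\varepsilon$ in Definition 3.1 uniformly for $p\in\varphi(\Delta)$. Put $\eta_k:=\eta$ and $\eta_{i-1}:=\delta(\eta_i/2)/2$. Triangulate $\Delta$ so that $\varphi$ oscillates by less than $\eta_0$ on each simplex. For large $j$ we have $t_j<\eta_0$, and we can define $\varphi_j$ at the vertices with error less than $\eta_0$.

Suppose that $\varphi_j$ is defined on the $(i-1)$-skeleton with error less than $\eta_{i-1}$. Let $\sigma$ be an $i$-simplex and $p\in\varphi(\sigma)$. Then

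$$\varphi_j(\partial\sigma)\subset B(p,\eta_{i-1}+\eta_0)\subset B(p,\delta(\eta_i/2)).$$

Thus $\varphi_j$ extends over $\sigma$ with values in $S_{t_j}\cap B(p,\eta_i/2)$. The error on $\sigma$ is less than $\eta_i/2+\eta_0\le\eta_i$. □

Put $K_A(S):=A^\infty(S)$ and

$$K_T(S):=\{v\mid v+\liminf_j S_{t_j}\subset\liminf_j S_{t_j}\text{ for every sequence }t_j\to0^+\}.$$

The latter is the convex tangent cone of Michel and Penot [13]. It is contained in $T^\infty(S)\cap A^\infty(S)$, and all three cones coincide if $T(S)=A(S)$.

**Lemma 3.4.** *Let $S\subset X\times Y$ or $S\subset Y\times Z$, and let $v\in K_R(S)$. Denote by $u$ and $D$ the projections of $v$ and $K_R(S)$ to $Y$.*

*(a) If $S$ is $(\dim N)$-fillable and $\pi_N(D-u)$ is a neighborhood of $0$ in $N$, then $v\in R_\pitchfork^\infty(S)$.*

*(b) If $\dim M<\infty$, $S$ is $(\dim M)$-fillable, and $D-u$ contains a neighborhood of $0$ in $M$, then $v\in R^\infty_\parallel(S)$.*

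*Proof.* We treat $S\subset X\times Y$. Let $p_0\in R(S)$ and $p=(d,s):=p_0+v$. The convex set $\Gamma:=p_0+K_R(S)$ contains $p$. It lies in $\liminf_jS_{t_j}$ for every sequence $t_j\to0^+$ if $R=A$, and for some such sequence if $R=T$. Fix such a sequence. The radii chosen below do not depend on it.

(a) Take a simplex $\Delta\subset\pi_N(D-u)$ that is a neighborhood of $0$ in $N$. Lift its vertices to $\Gamma$, lift $0$ to $p$, and extend affinely over the star subdivision at $0$. This gives a continuous $\varphi=(\varphi^X,\varphi^Y):\Delta\to\Gamma$ with

$$\varphi(0)=p,\qquad\pi_N(\varphi^Y(\nu)-s)=\nu.$$

Given $\varepsilon,\rho>0$, choose $a\in(0,\rho)$. Then choose $b\in(0,\rho)$ so small that $V_{2b}\subset\Delta$ and, on $V_{2b}$,

$$\|\varphi^X-d\|<\varepsilon,\qquad\|\pi_M(\varphi^Y-s)\|<a.$$

For large $j$, Lemma 3.3 gives $\varphi_j:\Delta\to S_{t_j}$ that satisfies the same inequalities on $V_{2b}$, and for which $\psi_j:=\varphi^Y_j-s$ satisfies $\|\pi_N\psi_j(\nu)-\nu\|\le b$. By Lemma 2.2(c) and (a), the set $\psi_j(V_{2b})\cap W_{a,b}$ is $N$-essential. It lies in $\Sigma_{t_j}^\varepsilon(S,p)$, so $p\in R_\pitchfork(S)$.

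(b) The same construction gives $\varphi:\Delta\to\Gamma$ on a simplex $\Delta$ that is a neighborhood of $0$ in $M$, with $\varphi(0)=p$ and $\varphi^Y(\mu)=s+\mu$. Given $\varepsilon$, choose $\rho$ so that $U_{2\rho}\subset\Delta$ and $\|\varphi^X-d\|<\varepsilon$ on $U_{2\rho}$.

Let $a,b\in(0,\rho)$. For large $j$, Lemma 3.3 gives a continuous $\psi_j:U_{2a}\to\Sigma^\varepsilon_{t_j}(S,p)$ with

$$\|\pi_M\psi_j(\mu)-\mu\|\le a,\qquad\|\pi_N\psi_j(\mu)\|\le b.$$

The set $\psi_j(U_{2a})\cap W_{a,b}$ is $M$-essential, so it spans $W_{a,b}$. Hence $p\in R_\parallel(S)$. □

**Theorem 3.5.** *Let $\dim Y=n<\infty$, and let $(Q,R,P)$ be admissible. Put $L:=K_Q(G)$ and $K:=K_R(H)$. Suppose that $\operatorname{gph}G$ is $m$-fillable, $\operatorname{gph}H$ is $k$-fillable, and*

$$\operatorname{dom}L-\operatorname{ran}K=Y,\tag{3.1}$$

$$\min\{m,\dim\operatorname{dom}L\}+\min\{k,\dim\operatorname{ran}K\}\ge n.\tag{3.2}$$

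*Then $Q(G)\circ R(H)\subset P(G\circ H)$. In particular, (3.1) alone suffices if each graph is of one of the types in Proposition 3.2.*

*Proof.* Let $M_0$ and $N_0$ be the linear spans of $\operatorname{dom}L$ and $\operatorname{ran}K$. Then $M_0+N_0=Y$. By (3.2), the number $m':=\min\{m,\dim M_0\}$ is at least $n-\dim N_0$. We can therefore choose a subspace $M\subset M_0$ of dimension $m'$ with $M+N_0=Y$. Let $N$ be any complement of $M$. Then $\dim M\le m$, $\dim N\le k$ and $\pi_N(N_0)=N$.

By (3.1),

$$0\in\operatorname{ri}(\operatorname{dom}L-\operatorname{ran}K)=\operatorname{ri}\operatorname{dom}L-\operatorname{ri}\operatorname{ran}K.$$

Choose $u$ in both relative interiors, together with $(v,u)\in K$ and $(u,w)\in L$. Lemma 3.4 gives $(v,u)\in R^\infty_\pitchfork(H)$ and $(u,w)\in Q_\parallel^\infty(G)$. Now apply Theorem 2.9. For the last assertion, take $m=k=n$. □

**Remark 3.6.** (a) The cone $K_T$ cannot be replaced by $T^\infty$ in Theorem 3.5. Let $c$ be a Lipschitz curve in the punctured closed unit disc of $\mathbb R^2$, defined on $[0,\infty)$, that accumulates at every point of the disc. Put $H(0):=\{0\}$ and $H(x):=\{x\,c(-\log x)\}$ for $0<x\le1$, and let $\operatorname{gph}G:=\{(0,0)\}$. Both graphs are Lipschitz retracts, and

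$$T^\infty(H)=T(H)=\{(d,s)\mid\|s\|\le d\}$$

has range $\mathbb R^2$. Yet $(1,0)\in A(G)\circ T(H)$, while $\operatorname{gph}(G\circ H)$ is a single point.

(b) The last assertion of the theorem fails for $Y=\ell_2$. Restrict the identity to the Hilbert cube for $H$, and to a ray meeting the cube only at $0$ for $G$, as in [4, §1].

## 4. CHAIN RULES FOR EPIDERIVATIVES

For $g:Y\to\bar{\mathbb R}$ finite at $y$, let

$$g^R(y;s):=\inf\{r\mid(s,r)\in R(\operatorname{epi}g)\},$$

where the base point is $(y,g(y))$.

**Theorem 4.1.** *Let $h:X\to Y$ be continuous near $x$ and Hadamard directionally differentiable at $x$ in all directions. Let $g$ be finite at $y=h(x)$, let $R\in\{A,T\}$, and put $D:=\operatorname{ran}A^\infty(\operatorname{gph}h)$. Assume one of the following.*

*(a) For some $M,N,\mathbb F$ as in §2, there is $u\in D\cap\operatorname{dom}R_\parallel^\infty(\operatorname{epi}g)$ such that $\pi_N(D-u)$ is a neighborhood of $0$ in $N$.*

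*(b) $\dim Y=n<\infty$, $\operatorname{epi}g$ is $n$-fillable, and $\operatorname{dom}K_R(\operatorname{epi}g)-D=Y$.*

*Then $(g\circ h)^R(x;d)=g^R(y;h'(x;d))$ for all $d\in X$.*

*Proof.* The inequality $\ge$ needs neither (a) nor (b) [18, Corollary 3.4]. For the reverse inequality, let $H:=h$ and $\operatorname{gph}G:=\operatorname{epi}g$, so that $\operatorname{gph}(G\circ H)=\operatorname{epi}(g\circ h)$. The triple $(R,A,R)$ is admissible, and $\operatorname{gph}h$ is fillable of every order. We obtain

$$R(G)\circ A(H)\subset R(G\circ H)$$

from Lemma 3.4(a) and Theorem 2.9 in case (a), and from Theorem 3.5 in case (b). Since $(d,h'(x;d))\in A(H)$, the inequality $\le$ follows. □

**Remark 4.2.** For $M=Y$, condition (a) holds whenever $D$ meets $\operatorname{dom}IR^\infty(\operatorname{epi}g)$. Theorem 3.5 of [18] assumes only that this domain is nonempty, and as printed it needs a further hypothesis. Indeed, let $g$ be the indicator function of $(-\infty,0]$ and $h(x)=x^2$. The domain is then $(-\infty,0)$, but $(g\circ h)^R(0;1)=+\infty$ and $g^R(0;h'(0;1))=0$.

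## 5. SHARPNESS OF THE HYPOTHESES

We first show that, in the two contingent rules of Proposition 2.8, each cone is the largest one that can be paired with the other. Write $A^*:=T$ and $T^*:=A$. A statement fails to hold for $Q$-many $t$ exactly when its negation holds for $Q^*$-many $t$.

**Theorem 5.1.** *Let $\operatorname{gph}G$ be closed and $\dim Z<\infty$. Let $Q\in\{A,T\}$, and let $(\bullet,\diamond)$ be $(\parallel,\pitchfork)$ or $(\pitchfork,\parallel)$. For $(s,r)\in Y\times Z$, the following are equivalent.*

*(a) $(s,r)\in Q_\bullet(G)$.*

*(b) $(1,r)\in T(G\circ H)$ for every $H:\mathbb R\rightrightarrows Y$ such that $y\in H(0)$ and $(1,s)\in Q^*_\diamond(H)$. Here the base point in $\mathbb R$ is $0$.*

*Proof.* Proposition 2.8 shows that (a) implies (b).

Suppose that (a) fails. Choose $\varepsilon$ for which Definition 2.6 is violated, and put $\Sigma_t:=\Sigma_t^\varepsilon(\operatorname{gph}G,(s,r))$. These sets are closed, since $\operatorname{gph}G$ is closed and closed balls in $Z$ are compact. Lemma 2.5(c) gives the following.

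- If $\bullet$ is $\parallel$, then for every $\rho$ there are $a,b<\rho$ such that $Y\setminus\Sigma_t$ crosses $W_{a,b}$ for $Q^*$-many $t$.
- If $\bullet$ is $\pitchfork$, then there is $\rho$ such that, for all $a,b<\rho$, the set $Y\setminus\Sigma_t$ spans $W_{a,b}$ for $Q^*$-many $t$.

Define $H(t):=\{y\}$ for $t\le0$ and

$$H(t):=y+t\big(s+(Y\setminus\Sigma_t)\big)\qquad(t>0).$$

Every trace of $H$ at $(1,s)$ with parameter $t$ contains $Y\setminus\Sigma_t$. Hence $(1,s)\in Q^*_\diamond(H)$.

If $\tau,d'>0$ and $z+\tau r'\in G(H(\tau d'))$, then the definition of $\Sigma_{\tau d'}$ forces $\|r'/d'-r\|>\varepsilon$. Thus $(1,r)\notin T(G\circ H)$, and (b) fails. □

Passing to inverses gives the corresponding statement for $H$, when $\operatorname{gph}H$ is closed and $\dim X<\infty$.

Our second converse concerns Theorem 3.5. It rests on the following construction.

**Lemma 5.2.** *Let $K$ be a closed convex cone in a Euclidean space, and let $k\ge0$. There is a closed set $K^{(k)}\subset K$ containing $0$ that is $k$-fillable at $0$, has contingent and adjacent cones equal to $K$ there, and is a countable union of Lipschitz images of simplices of dimension at most $k$.*

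*Proof.* Within its span, $K$ is either the whole space or the epigraph of a finite sublinear function. After a positively homogeneous bi-Lipschitz change of variables, which preserves the required properties, we may therefore assume that $K$ is a whole space or a half-space.

Choose a locally finite triangulation of $K\setminus\{0\}$ such that $\operatorname{diam}\sigma\le\|p\|^2$ whenever $p\in\sigma$. Let $K^{(k)}$ be its $k$-skeleton together with $0$. Only fillability needs to be checked.

Let $\dim\Delta\le k$, and consider a map $\partial\Delta\to K^{(k)}\cap B(tp,t\delta)$. Extend it by convexity to $f:\Delta\to K\cap B(tp,t\delta)$. We use the usual cellular approximation step [10, §4.1] for $i=\dim K,\dots,k+1$ in turn. In each $i$-simplex $\sigma$, perturb the map inside $\operatorname{ri}\sigma$ so that it misses a point of $\operatorname{ri}\sigma$, which is possible because $\dim\Delta<i$. Then project radially from that point onto $\partial\sigma$.

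No value leaves a closed simplex that contains it. The resulting map $\tilde f:\Delta\to K^{(k)}$ therefore satisfies $\|\tilde f-f\|\le\|f\|^2$, and it agrees with $f$ on $\partial\Delta$. It is continuous on $f^{-1}(0)$ by this estimate, and elsewhere by local finiteness. Finally, $\tilde f/t$ has values within $\delta+t(\|p\|+\delta)^2$ of $p$. □

**Theorem 5.3.** *Let $X,Y,Z$ be Euclidean spaces with $\dim Y=n$, and let $k,m\ge0$. Let $K\subset X\times Y$ and $L\subset Y\times Z$ be closed convex cones such that $L\circ K$ contains a pair $(d,r)$ with $d\ne0$ and $r\neq0$. The following are equivalent.*

*(a) Conditions (3.1) and (3.2) hold.*

*(b) $L\circ K\subset T(G\circ H)$ whenever $H$ and $G$ have closed graphs through the origin that are $k$-fillable and $m$-fillable there, respectively, with $T(H)=A(H)=K$ and $T(G)=A(G)=L$.*

*Proof.* Theorem 3.5 shows that (a) implies (b).

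For the converse we use Euclidean norms on products. For $e\in Y$ with $\|e\|\le1$, define

$$\Phi_e(q):=q+\|q\|^2(e,0)$$

on the closed ball $B_0\subset Y\times Z$ of radius $1/4$. This map is a homeomorphism onto a neighborhood of $0$. Its rescalings at $0$, and those of its inverse, converge to the identity uniformly on bounded sets. It therefore preserves tangent cones and fillability at $0$.

Suppose that (3.1) fails. There is a unit vector $e$ with $\langle e,\cdot\rangle\ge0$ on $\operatorname{dom}L$ and $\langle e,\cdot\rangle\le0$ on $\operatorname{ran}K$. Put $\operatorname{gph}H:=K$ and $\operatorname{gph}G:=\Phi_e(L\cap B_0)$. For $q=(s,r')\in L$, the point $s+\|q\|^2e$ lies in $\operatorname{ran}K$ only if $q=0$. Hence $\operatorname{gph}(G\circ H)\subset X\times\{0\}$, and $(d,r)\notin T(G\circ H)$.

Suppose next that (3.1) holds and (3.2) fails. Then $m<\dim\operatorname{dom}L$ or $k<\dim\operatorname{ran}K$. Passing to inverses if necessary, assume the former. With $k':=\min\{k,\dim\operatorname{ran}K\}$, we have $m+k'<n$. The set

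$$\big\{(s_1-s)/\|q\|^2\ \big|\ s_1\in\operatorname{ran}K^{(k)},\ q=(s,r')\in L^{(m)}\setminus\{0\}\big\}$$

is a countable union of Lipschitz images of subsets of $\mathbb R^{m+k'}$, so it has Lebesgue measure zero in $Y$. Choose $e$ in the unit ball outside this set. Put $\operatorname{gph}H:=K^{(k)}$ and $\operatorname{gph}G:=\Phi_e(L^{(m)}\cap B_0)$. Again $\operatorname{gph}(G\circ H)\subset X\times\{0\}$, and (b) fails. □

We end with two examples. They use the mod $\ell$ Möbius bands of Pontryagin's construction in dimension theory [16].

Let $X=Z=\mathbb R$, and let $Y=\mathbb C^2$ with the maximum norm and coordinates $(u,v)$. Put $M:=\{v=0\}$, $N:=\{u=0\}$ and $W:=W_{1,1}$. For a prime $\ell$, define

$$C_\ell:=\{((1-\theta)\zeta,\theta\zeta^\ell/2)\mid|\zeta|=1,\ 0\le\theta\le1\}.$$

This is the mapping cylinder of $\zeta\mapsto\zeta^\ell$, and it meets $\{|u|=1\}$ in the circle $\partial U_1$. The restriction $\check H^1(C_\ell)\to\check H^1(\partial U_1)$ is multiplication by $\ell$. The pullback of a generator of $\check H^2(U_1,\partial U_1)$ is the coboundary of a generator of $\check H^1(\partial U_1)$. By exactness,

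$$C_\ell\text{ is $M$-essential if and only if }\operatorname{char}\mathbb F=\ell.\tag{5.1}$$

We also need to attach collars. Let $C\subset W$ be $M$-essential. Let $O$ be either $\{|u|\ge1,\ v=0\}$ or $\{|u|\ge1,\ |v|\le1\}$, and suppose that $C\cap\{|u|=1\}\subset O$. Then

$$(C\cup O)\cap W_{a,b}\text{ is $M$-essential in $W_{a,b}$ for all }a,b>1.\tag{5.2}$$

Indeed, a generator of $\check H^2(U_a,U_a\setminus\operatorname{int}U_1)$ has nonzero pullback to $((C\cup O)\cap W_{a,b},O\cap W_{a,b})$, as one sees by restricting to $C$. Moreover, $O\cap W_{a,b}$ deformation retracts onto $O\cap\{|u|=a\}$. The same statement holds with the coordinates exchanged.

**Example 5.4.** *The same field must be used for both graphs.* Let $\mathbb F$ have characteristic $\ell$, and let $\mathbb F'$ have any other characteristic. By (5.1) and Lemma 2.3, there is a compact $C'\subset W\setminus C_\ell$ that is $N$-essential over $\mathbb F'$. Put

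$$F_1:=C_\ell\cup\{|u|\ge1,\ v=0\},\qquad F_2:=C'\cup\{|u|\le1,\ |v|\ge1\},$$

and define

$$G^{-1}(z):=z^2F_1\ \ (z\ne0),\quad G^{-1}(0):=M,\qquad H(x):=x^2F_2\ \ (x\ne0),\quad H(0):=N.\tag{5.3}$$

The sets $F_1$ and $F_2$ lie at finite Hausdorff distance from $M$ and $N$. Hence both graphs are closed, and at the origin

$$T(G)=A(G)=M\times\mathbb R,\qquad T(H)=A(H)=\mathbb R\times N.$$

Let $(s,r)\in A(G)$. If $r=0$, the traces of $G$ contain $M$. If $r\ne0$, they contain $tr^2F_1-s$. For $s\ne0$ and $a<\|s\|$, this set contains $U_a$ when $t$ is small. For $s=0$, it spans any given box over $\mathbb F$ when $t$ is small, by (5.2). Thus $A_\parallel(G)=A(G)$, and $0\in A_\parallel^\infty(G)$ over $\mathbb F$. In the same way, $A_\pitchfork(H)=A(H)$ and $0\in A_\pitchfork^\infty(H)$ over $\mathbb F'$.

However, $F_1$ and $F_2$ are disjoint closed sets, with $v$ bounded on $F_1$ and $u$ bounded on $F_2$. By compactness, $F_1\cap\lambda F_2=\emptyset$ for $\lambda$ near $1$. Therefore $(1,1)\notin T(G\circ H)$, although $A(G)\circ A(H)=\mathbb R^2$.

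**Example 5.5.** *Theorem 2.9 applies where the earlier conditions fail.* Take $\ell=2$ and $\mathbb F=\mathbb Z/2\mathbb Z$. Use (5.3) with the same $F_1$, but let $F_2$ be the image of $F_1$ under exchange of the coordinates. For $0<|x|,|z|\le1/2$, add to $H(x)$ and $G^{-1}(z)$, respectively, the arcs

$$\{(\lambda,\lambda)\mid|x|^{7/4}\le\lambda\le|x|^{3/2}\},\qquad\{(\lambda,\lambda+\lambda^2)\mid|z|^{7/4}\le\lambda\le|z|^{3/2}\}.$$

The graphs remain closed, their tangent cones are unchanged, and their traces only grow. As in Example 5.4, $0\in A_\parallel^\infty(G)$ and $0\in A_\pitchfork^\infty(H)$, now over the same field. Theorem 2.9 gives $A(G\circ H)=\mathbb R^2$.

(i) Both contingent cones have empty interior, so Theorem 1.2 does not apply.

(ii) Let $d,r\ne0$ and $\lambda:=t^{5/3}$. For small $t$, the point

$$\big(td,(\lambda,\lambda),(\lambda,\lambda+\lambda^2),tr\big)$$

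belongs to $\operatorname{gph}H\times\operatorname{gph}G$, and its residual in (1.3) is $\lambda^2$. Suppose that $(x',y',y',z')\in\Omega$ were within $\lambda/4$ of it. Then $x',z'=O(t)$, while both coordinates of $y'$ have modulus at least $3\lambda/4$. Since $\lambda/t^2\to\infty$, the point $y'$ would have to lie on both added arcs, which are disjoint. So (1.3) fails in the direction $(d,0,0,r)$. These directions are dense in the solution set of the linearized system. Hence (1.3) fails in every nonzero direction of that system.

(iii) There is no continuous parametrization $q\mapsto q+o(\|q\|)$ into $\operatorname{gph}G$ on a conical neighborhood of $(0,1)$ in $M\times\mathbb R$. By connectedness, its restriction to the discs $t(U_{2a}\times\{1\})$ would avoid the added arcs for small $t$. Lemma 2.2(c) would then give $(0,1)\in A_\parallel(G)$ over $\mathbb Q$ for the mapping $G$ of Example 5.4. Proposition 2.8 would contradict that example with $\mathbb F'=\mathbb Q$. Thus the tent required in this direction does not exist.

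**Remark 5.6.** A map from a compact space to an interval is essential exactly when some connected subset meets the preimages of both endpoints. By Lemmas 2.3 and 2.5(a), our cones are therefore independent of the field when $\dim M\le1$ or $\dim N\le1$. Four is consequently the least dimension of $Y$ in which the phenomenon of Example 5.4 occurs.

## 6. CONCLUSION

The interior cones in Ward's theorem can be replaced by cones that have interior only along a subspace of finite codimension, in a cohomological sense, provided that the other graph crosses that subspace. In the setting of Theorem 5.1, neither of these cones can be enlarged in the contingent rules. Example 5.4 shows that the rules for fields of different characteristic cannot be merged by taking unions of their cones. For finite-dimensional convex tangent cones satisfying the nondegeneracy assumption of Theorem 5.3, the exact conditions are transversality and the connectivity count (3.2).

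These converses concern rules that hold for whole classes of mappings. Condition (2.2) is not necessary for an individual pair, and it does not follow from metric subregularity: two one-point graphs in $\mathbb R\times\mathbb R$ satisfy (1.3) but not (2.2).
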